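# A Short Proof of the Corrected Sandwich Theorem for Wasserstein MMSE Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Shafieezadeh-Abadeh, Kuhn and Mohajerin Esfahani study minimum mean square error (MMSE) estimation when the signal and the noise are independent and their distributions range over two Wasserstein balls with normal centers. Their sandwich theorem asserts that this game is solved by affine estimators and normal priors. As Ding et al. observed, the assertion fails for large radii, so it cannot be proved as stated. We give a short, self-contained proof that covers exactly the instances in which it is true, including singular covariance matrices and zero radii. We maximize the Bayes risk over two Euclidean balls of matrices and read off the equilibrium from the optimality conditions. No minimax theorem, duality theorem or semidefinite reformulation is needed.

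## 1. Introduction

A statistician wishes to recover a signal $x\in\mathbb R^n$ from the observation
$$y=Hx+w,$$
where $H\in\mathbb R^{m\times n}$ is known and the noise $w\in\mathbb R^m$ is independent of $x$. Let $\mathcal F$ be the set of measurable estimators $\psi:\mathbb R^m\to\mathbb R^n$ of at most linear growth, and let $\mathcal A$ be the subset of affine ones. If nature selects the distribution $\mathbb Q=\mathbb Q_x\times\mathbb Q_w$, the statistician incurs the risk
$$\mathcal R(\psi,\mathbb Q)=\mathbb E_{\mathbb Q}\|x-\psi(y)\|^2 .$$

Nature must stay close to the nominal distributions $\mathcal N(\hat\mu_x,\hat\Sigma_x)$ and $\mathcal N(\hat\mu_w,\hat\Sigma_w)$, which may be degenerate. After translating $x$, $w$ and the estimators, we may assume that $\hat\mu_x=0$ and $\hat\mu_w=0$. Closeness is measured in two ways. The squared Wasserstein distance $\mathsf W^2$ between two distributions is the infimum of $\mathbb E\|\xi-\xi'\|^2$ over their couplings. The squared Gelbrich distance between two pairs of moments is
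$$\mathsf G\big((\mu,\Sigma),(0,\hat\Sigma)\big)^2=\|\mu\|^2+\operatorname{Tr}\big[\Sigma+\hat\Sigma-2(\hat\Sigma^{1/2}\Sigma\hat\Sigma^{1/2})^{1/2}\big].$$

Given radii $\rho_x,\rho_w\ge0$, there are three ambiguity sets of product distributions.

- $\mathbb B$ requires $\mathbb Q_x$ and $\mathbb Q_w$ to lie within Wasserstein distances $\rho_x$ and $\rho_w$ of the nominal distributions.
- $\mathbb G$ imposes the same bounds on the Gelbrich distances of their moments.
- $\mathbb B_{\mathcal N}$ consists of the centered normal members of $\mathbb B$ whose noise covariance matrix is positive definite.

We have $\mathbb B_{\mathcal N}\subseteq\mathbb B\subseteq\mathbb G$ (see Lemma 2.1), and therefore
$$
\underbrace{\inf_{\mathcal A}\sup_{\mathbb G}\mathcal R}_{v_1}\ \ge\
\underbrace{\inf_{\mathcal F}\sup_{\mathbb B}\mathcal R}_{v_2}\ \ge\
\underbrace{\sup_{\mathbb B}\inf_{\mathcal F}\mathcal R}_{v_3}\ \ge\
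\underbrace{\sup_{\mathbb B_{\mathcal N}}\inf_{\mathcal F}\mathcal R}_{v_4}.
\tag{1}
$$
We assume that $\rho_w>0$ or $\hat\Sigma_w\succ0$, since otherwise $\mathbb B_{\mathcal N}$ is empty and $v_4=-\infty$. Throughout, $\Sigma_0\succ0$ denotes the noise covariance matrix of some fixed member of $\mathbb B_{\mathcal N}$.

The main result of Nguyen et al. [8, Theorem 4.1] states that $v_1=v_4$. For $\hat\Sigma_w\succ0$, they deduce that an affine estimator $\psi^\star$ and a normal prior $\mathbb Q^\star$ form a Nash equilibrium:
$$\mathcal R(\psi^\star,\mathbb Q)\le\mathcal R(\psi^\star,\mathbb Q^\star)\le\mathcal R(\psi,\mathbb Q^\star)\qquad\forall\psi\in\mathcal F,\ \mathbb Q\in\mathbb B.\tag{2}$$
**Both statements are false in this generality.** This was discovered by Ding, Song, Niu, Cao and Shi [3]. The following variant of their example can be checked by hand.

**Example 1.1 (A duality gap).** Let $n=m=1$, $H=1$, $\hat\Sigma_x=\hat\Sigma_w=1$ and $\rho_x=\rho_w=3$. Under any $\mathbb Q\in\mathbb B$, both variances are at most $(1+3)^2$ by the triangle inequality in $L^2$. If the means are $\mu_x$ and $\mu_w$, the estimator $(y+\mu_x-\mu_w)/2$ therefore has risk at most $(16+16)/4$. Hence $v_3\le8$.

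Now consider $\mathbb Q_\pm=\mathcal N(\pm3,1)\times\mathcal N(\mp3,1)\in\mathbb B$. Under either distribution, $y\sim\mathcal N(0,2)$, and $x-y/2\sim\mathcal N(\pm3,\tfrac12)$ is independent of $y$. Thus every $\psi\in\mathcal F$ satisfies
$$\tfrac12\mathcal R(\psi,\mathbb Q_+)+\tfrac12\mathcal R(\psi,\mathbb Q_-)=9.5+\mathbb E(\psi(y)-y/2)^2 .$$
It follows that $v_1\ge v_2\ge9.5>8\ge v_3\ge v_4$.

The faulty step is in the proof of [8, Theorem 2.7]. A quadratic function is there declared jointly concave in the two mean vectors because it is concave in each of them. Its quadratic part has the form (7) below and contains a cross term.

The contribution of this paper is a single elementary argument with three consequences.

1. The last inequality in (1) is always an equality.
2. The sandwich theorem and the Nash equilibrium hold for all radii if nature may shift at most one of the two means.
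3. Without this restriction, their validity is decided by the sign of one quadratic form. In particular, they hold whenever $\rho_x^2\rho_w^2\le\lambda_{\min}(\hat\Sigma_x)\lambda_{\min}(\hat\Sigma_w)$.

When the sandwich theorem fails, we do not determine $v_1$ or $v_2$, nor whether they agree.

The closest earlier work is [3]. For positive radii, it shows that normal priors suffice in the maximin problem, gives a necessary and sufficient condition for a saddle point, and gives a sufficient condition on the radii. We claim no priority for these conclusions. Their derivation uses the convexity and compactness of Gelbrich balls, Sion's minimax theorem, a saddle point existence theorem, and strong Lagrangian duality for programs involving matrix square roots.

For fixed means, the shortest earlier argument we know is that of Taşkesen et al. [13], as presented by Schöbi et al. [12] for linear quadratic control. It applies Sion's theorem on Gelbrich balls and then proves attainment separately. The restriction in item 2 is what the orthogonality condition of [14] becomes under independence. In the present proof, the first- and second-order conditions for a maximum over a Euclidean ball take the place of all these tools. The same conditions also handle the means.

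Several ingredients are borrowed. The description of the Gelbrich distance by matrix factors is classical [1], and Nietert and Kuhn [9] combine it with Sion's theorem in robust regression. Perturbing a factor along a null vector is the device of Burer and Monteiro [2] and Journée et al. [6]. The resulting conditions are those of the trust region problem [7]. Obtaining a saddle point from a least favorable distribution is a standard approach in robust estimation [15], and the gradient formula for the Bayes risk is used algorithmically in [8, 11, 12].

Section 2 treats a single ball. Section 3 applies the result to the Bayes risk, and Section 4 proves the corrected theorem.

**Notation.** We write $\langle A,B\rangle=\operatorname{Tr}[A^\top B]$ and use $\|\cdot\|$ for the Euclidean and Frobenius norms. The cone of positive semidefinite $d\times d$ matrices is $\mathbb S^d_+$. The means and covariance matrices of a generic $\mathbb Q\in\mathbb G$ are $\mu_x,\mu_w$ and $\Sigma_x,\Sigma_w$. Given $A\in\mathbb R^{n\times m}$, we always put $K=I_n-AH$, so that $x-Ay=Kx-Aw$.

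## 2. The Gelbrich Ball in Factor Form

Fix $\hat\Sigma\in\mathbb S^d_+$ and $\rho\ge0$, and pad the square root of $\hat\Sigma$ with zero columns:
$$S=[\hat\Sigma^{1/2},\,0]\in\mathbb R^{d\times(2d+1)}.$$
All matrices $Y$ and $Z$ in this section have the same shape as $S$. The first lemma is well known [1, 4, 5], and the spare columns make its proof short.

**Lemma 2.1 (Factor representation).** *If $\mathbb Q$ has mean $\mu\in\mathbb R^d$ and covariance matrix $\Sigma$, then*
$$\mathsf W\big(\mathbb Q,\mathcal N(0,\hat\Sigma)\big)^2\ \ge\ \|\mu\|^2+\min_{YY^\top=\Sigma}\|Y-S\|^2\ =\ \mathsf G\big((\mu,\Sigma),(0,\hat\Sigma)\big)^2,$$
*with equality if $\mathbb Q$ is normal.*

*Proof of Lemma 2.1.* If $YY^\top=\Sigma$, then $\|Y-S\|^2=\operatorname{Tr}[\Sigma+\hat\Sigma]-2\operatorname{Tr}[Y^\top S]$. The trace of $Y^\top S$ is at most the sum of its singular values, which is
$$\operatorname{Tr}[(S^\top\Sigma S)^{1/2}]=\operatorname{Tr}[(\hat\Sigma^{1/2}\Sigma\hat\Sigma^{1/2})^{1/2}].$$
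This bound is attained by $YO$, where $O$ is the orthogonal factor in a polar decomposition of $Y^\top S$. The formula for $\mathsf G$ follows.

Any coupling of $\mathbb Q$ and $\mathcal N(0,\hat\Sigma)$ can be realized as $(\xi,\hat\Sigma^{1/2}z)$ with $z\sim\mathcal N(0,I_d)$. Put $C=\mathbb E[\xi z^\top]$. Then $\Sigma-CC^\top\succeq0$, because it is the covariance matrix of $\xi-Cz$. The matrix $Y=[C,(\Sigma-CC^\top)^{1/2},0]$ satisfies $YY^\top=\Sigma$ and
$$\|\mu\|^2+\|Y-S\|^2=\mathbb E\|\xi-\hat\Sigma^{1/2}z\|^2,$$
which proves the inequality. If $\mathbb Q$ is normal, the coupling $(\mu+Yz,Sz)$ with $z\sim\mathcal N(0,I_{2d+1})$ and a minimizing $Y$ gives equality. ∎

Thus the admissible covariance matrices are the matrices $ZZ^\top$ with $\|Z-S\|\le\rho$. For such a $Z$ and a symmetric matrix $D$, we call $\gamma\ge0$ a *multiplier for $(D,Z)$* if
$$DZ=\gamma(Z-S),\qquad\gamma\|Z-S\|=\gamma\rho,\qquad D\preceq\gamma I_d.\tag{3}$$
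If $\rho=0$, we waive these conditions and declare $\gamma=0$ to be the multiplier.

We use the textbook optimality conditions for one constraint [10, Theorems 12.1 and 12.5]. Let $F$ and $c$ be twice continuously differentiable, let $z$ maximize $F$ subject to $c\le0$, and suppose that $\nabla c(z)\ne0$ if $c(z)=0$. Then there is $\gamma\ge0$ with $\gamma c(z)=0$ such that $F-\gamma c$ is stationary at $z$, and its Hessian at $z$ is negative semidefinite on the orthogonal complement of $\nabla c(z)$.

**Lemma 2.2 (Existence of multipliers).** *Let $h$ be twice continuously differentiable near $\mathbb S^d_+$. If $Z$ maximizes $h(ZZ^\top)$ subject to $\|Z-S\|\le\rho$, and $D=\nabla h(ZZ^\top)$, then $(D,Z)$ has a multiplier.*

*Proof of Lemma 2.2.* Let $\rho>0$. The first-order conditions for the constraint $\|Z-S\|^2\le\rho^2$ are the two equations in (3). The matrices $Z$ and $S$ have only $2d$ rows in total, so some unit vector $e\in\mathbb R^{2d+1}$ satisfies $Ze=Se=0$. For every $u\in\mathbb R^d$, the direction $ue^\top$ is orthogonal to $Z-S$. At $Z+tue^\top$, the Lagrangian equals
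$$h(ZZ^\top+t^2uu^\top)-\gamma t^2\|u\|^2$$
up to a constant. The second-order condition at $t=0$ gives $u^\top Du\le\gamma\|u\|^2$. ∎

The multiplier measures how much variance nature gives up by shifting the mean.

**Lemma 2.3 (The cost of a mean shift).** *Let $\gamma$ be a multiplier for $(D,Z)$. If $\mathsf G((\mu,\Sigma),(0,\hat\Sigma))\le\rho$, then*
$$\langle D,\Sigma\rangle\le\langle D,ZZ^\top\rangle-\gamma\|\mu\|^2.\tag{4}$$
*For $\rho>0$ and $\|\mu\|\le\rho$, put $Z_\mu=S+(1-\|\mu\|^2/\rho^2)^{1/2}(Z-S)$. Then $\mathcal N(\mu,Z_\mu Z_\mu^\top)$ lies within Wasserstein distance $\rho$ of $\mathcal N(0,\hat\Sigma)$ and attains (4) up to an error $O(\|\mu\|^4)$.*

*Proof of Lemma 2.3.* The case $\rho=0$ is trivial. Otherwise, (3) says that the quadratic function $Y\mapsto\langle D,YY^\top\rangle-\gamma\|Y-S\|^2$ is concave and stationary at $Z$. Hence, for all $Y$,
$$\langle D,YY^\top\rangle\le\langle D,ZZ^\top\rangle-\gamma\big(\rho^2-\|Y-S\|^2\big).$$
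Taking a minimizing $Y$ from Lemma 2.1 yields (4). The same lemma gives the distance bound, because $\|\mu\|^2+\|Z_\mu-S\|^2\le\rho^2$. The last claim follows from
$$Z_\mu=Z-\frac{\|\mu\|^2}{2\rho^2}(Z-S)+O(\|\mu\|^4)\qquad\text{and}\qquad\langle DZ,Z-S\rangle=\gamma\rho^2 .\qquad∎$$

## 3. The Dual Estimation Problem over Covariance Factors

Let $S_x$ and $S_w$ be the padded square roots of $\hat\Sigma_x$ and $\hat\Sigma_w$. We now construct the candidates for both players.

**Definition 3.1 (Critical tuples).** A tuple $(A,X,W,\gamma_x,\gamma_w)$ with $\|X-S_x\|\le\rho_x$ and $\|W-S_w\|\le\rho_w$ is *critical* if $\gamma_x$ is a multiplier for $(K^\top K,X)$, $\gamma_w$ is a multiplier for $(A^\top A,W)$, and
$$KXX^\top H^\top=AWW^\top.\tag{5}$$

**Proposition 3.2 (Existence).** *A critical tuple exists. If $\hat\Sigma_w\succ0$, then in any critical tuple we may arrange that $WW^\top\succ0$ without changing the other four entries.*

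*Proof of Proposition 3.2.* For $\varepsilon>0$, consider the regularized Bayes risk
$$f_\varepsilon(\Sigma_x,\Sigma_w)=\min_A\ \langle K^\top K,\Sigma_x\rangle+\langle A^\top A,\Sigma_w+\varepsilon I_m\rangle.$$
The minimizer $A=\Sigma_xH^\top(H\Sigma_xH^\top+\Sigma_w+\varepsilon I_m)^{-1}$ is smooth near $\mathbb S^n_+\times\mathbb S^m_+$, and hence so is $f_\varepsilon$. Since the derivative in $A$ vanishes at the minimizer, the partial gradients of $f_\varepsilon$ are $K^\top K$ and $A^\top A$.

Let $(X,W)$ maximize $f_\varepsilon(XX^\top,WW^\top)$ over the product of the two compact balls. Applying Lemma 2.2 to each variable gives a tuple that satisfies Definition 3.1, except that the right side of (5) has the extra term $\varepsilon A$.

These tuples are bounded uniformly in $\varepsilon$. Indeed, (4) and a comparison with $A=0$ give
$$\langle A^\top A,\Sigma_0\rangle\le\|AW\|^2\le f_\varepsilon(XX^\top,WW^\top)\le\|X\|^2,$$
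which bounds $A$. For positive radii, (3) then bounds the multipliers through
$$\gamma_x=\|K^\top KX\|/\rho_x,\qquad\gamma_w=\|A^\top AW\|/\rho_w.\tag{6}$$
Any limit point as $\varepsilon\downarrow0$ is critical.

Finally, let $\hat\Sigma_w\succ0$. If $\gamma_w>0$, then $(\gamma_wI_m-A^\top A)W=\gamma_wS_w$ has rank $m$, and so does $W$. If $\gamma_w=0$, then $\rho_w=0$ or $A=0$. In either case we may take $W=S_w$. ∎

## 4. Nash Equilibrium and the Corrected Sandwich Theorem

With a critical tuple we associate the estimator, prior and value
$$\psi^\star(y)=Ay,\qquad\mathbb Q^\star=\mathcal N(0,XX^\top)\times\mathcal N(0,WW^\top),\qquad v=\|KX\|^2+\|AW\|^2,$$
as well as the quadratic form
$$q(\mu_x,\mu_w)=\|K\mu_x-A\mu_w\|^2-\gamma_x\|\mu_x\|^2-\gamma_w\|\mu_w\|^2.\tag{7}$$
Lemma 2.1 shows that $\mathbb Q^\star\in\mathbb B$. We write $q\le0$ if $q$ is negative semidefinite.

**Theorem 4.1 (Corrected sandwich theorem).** *Fix any critical tuple.*

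*(i) We have $v_3=v_4=v$, and $\mathbb Q^\star$ attains $v_3$.*

*(ii) If $\mathbb B$ and $\mathbb G$ are restricted to distributions with $\mu_x=0$ or $\mu_w=0$, then $v_1=v_4$ and (2) hold. The restriction is vacuous if $\rho_x\rho_w=0$.*

*(iii) Let $\rho_x,\rho_w>0$. If $q\le0$, then $v_1=v_4$ and (2) hold. Conversely, if $v_1=v_4$, then $q\le0$ for some critical tuple.*

*(iv) Let $\rho_x,\rho_w>0$ and $\hat\Sigma_w\succ0$. If $q$ takes a positive value, then $v_2>v_3$, and no pair in $\mathcal F\times\mathbb B$ is a Nash equilibrium.*

*Proof of Theorem 4.1.* Under $\mathbb Q^\star$, the error $Kx-Aw$ is centered and jointly normal with $y$. By (5) the two are uncorrelated, and hence independent. Therefore
$$\mathcal R(\psi,\mathbb Q^\star)=v+\mathbb E_{\mathbb Q^\star}\|\psi(y)-\psi^\star(y)\|^2\qquad\forall\psi\in\mathcal F.\tag{8}$$
On the other hand, applying (4) to both marginals of any $\mathbb Q\in\mathbb G$ gives
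$$\mathcal R(\psi^\star,\mathbb Q)=\langle K^\top K,\Sigma_x\rangle+\langle A^\top A,\Sigma_w\rangle+\|K\mu_x-A\mu_w\|^2\le v+q(\mu_x,\mu_w).\tag{9}$$

*The dual value.* Adding the constant $K\mu_x-A\mu_w$ to $\psi^\star$ removes the bias term in (9), so $v_3\le v$. By (8), the Bayes risk of $\mathbb Q^\star$ is $v$. This proves (i) if $WW^\top\succ0$, since then $\mathbb Q^\star\in\mathbb B_{\mathcal N}$.

Otherwise, replace the noise covariance matrix of $\mathbb Q^\star$ by $\theta WW^\top+(1-\theta)\Sigma_0$ with $0<\theta<1$. This is the covariance matrix of a mixture of two centered members of the noise ball. The mixture lies in that ball, as one sees by mixing couplings. By Lemma 2.1, the new normal prior thus belongs to $\mathbb B_{\mathcal N}$. Its Bayes estimator $\psi$ is linear and so has risk at least $\theta\mathcal R(\psi,\mathbb Q^\star)\ge\theta v$. Letting $\theta\uparrow1$ proves (i).

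*Sufficiency.* Suppose that $q(\mu_x,\mu_w)\le0$ for all admissible means. Then (9) gives $v_1\le v=v_4$, and (8) and (9) together give (2). This proves the first claim of (iii). It also proves (ii): if only one mean is nonzero, then its radius is positive, and the last condition in (3) gives $q(\mu_x,\mu_w)\le0$.

*Necessity.* Let $\rho_x,\rho_w>0$, and fix $(\mu_x,\mu_w)$. For small $t$, Lemma 2.3 supplies normal priors $\mathbb Q_t\in\mathbb B$ with means $(t\mu_x,t\mu_w)$ such that
$$\mathcal R(\psi^\star,\mathbb Q_t)=v+t^2q(\mu_x,\mu_w)+O(t^4).\tag{10}$$
Their covariance matrices tend to those of $\mathbb Q^\star$ as $t\to0$.

To prove (iv), arrange that $WW^\top\succ0$, which changes none of $\psi^\star$, $v$ and $q$. By (10), we can fix a prior $\mathbb Q_t$ with nondegenerate noise and $\mathcal R(\psi^\star,\mathbb Q_t)>v$. Suppose that $v_2=v$, and choose $\psi_k\in\mathcal F$ with $\sup_{\mathbb B}\mathcal R(\psi_k,\cdot)\to v$. Under $\mathbb Q^\star$ the observation has a positive density, so (8) shows that a subsequence converges to $\psi^\star$ Lebesgue almost everywhere. The observation also has a density under $\mathbb Q_t$. Fatou's lemma then gives $\mathcal R(\psi^\star,\mathbb Q_t)\le v$, a contradiction.

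It remains to prove the converse in (iii), which goes beyond (iv) only if $\hat\Sigma_w$ is singular. Let $v_1=v$. The worst-case risk of $\psi'(y)=A'y+b'$ over $\mathbb G$ is lower semicontinuous in $(A',b')$ and at least $\langle A'^\top A',\Sigma_0\rangle+\|b'\|^2$. Hence some $\psi'$ attains $v_1$. By (8), $\psi'(y)=Ay$ almost surely under $\mathbb Q^\star$. Thus $b'=0$, and (5) holds for $A'$ and $K'=I_n-A'H$. Moreover, $\mathbb Q^\star$ maximizes $\mathcal R(\psi',\cdot)$ over $\mathbb G$, so $X$ and $W$ maximize $\|K'X\|^2$ and $\|A'W\|^2$ over their balls. Lemma 2.2 with linear $h$ extends $(A',X,W)$ to a critical tuple. For this tuple, (10) forces $q\le0$. ∎

The criterion $q\le0$ can often be verified from the data alone. Put $\sigma_x=\lambda_{\min}(\hat\Sigma_x)^{1/2}$ and $\sigma_w=\lambda_{\min}(\hat\Sigma_w)^{1/2}$.

**Corollary 4.2 (Small radii).** *If $\rho_x\rho_w\le\sigma_x\sigma_w$, then $v_1=v_4$ and (2) hold.*

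*Proof of Corollary 4.2.* By Theorem 4.1(ii), we may assume that both radii are positive. For either ball, (3) gives $(\gamma I-D)(Z-S)=DS$. Multiply on the left by $u^\top$, where $u$ is a unit eigenvector for $\lambda=\lambda_{\max}(D)$, and take norms. This yields $(\gamma-\lambda)\rho\ge\lambda\sigma$, that is, $\lambda\le\gamma\rho/(\rho+\sigma)$. By the triangle and Cauchy–Schwarz inequalities,
$$\|K\mu_x-A\mu_w\|^2\le\Big(\frac{\rho_x}{\rho_x+\sigma_x}+\frac{\rho_w}{\rho_w+\sigma_w}\Big)\big(\gamma_x\|\mu_x\|^2+\gamma_w\|\mu_w\|^2\big).$$
The first factor is at most $1$ exactly when $\rho_x\rho_w\le\sigma_x\sigma_w$. Hence $q\le0$. ∎

**Remark 4.3 (Sharpness).** In Example 1.1, replace both radii by $\rho>0$. A critical tuple is given by $A=\frac12$, $X=W=(1+\rho,0,0)$ and $\gamma_x=\gamma_w=(1+\rho)/(4\rho)$. Since $q(1,-1)=(\rho-1)/(2\rho)$, there is a duality gap for every $\rho>1$. Corollary 4.2 covers every $\rho\le1$.

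Finally, we recover the two corollaries of the sandwich theorem in [8], which build the equilibrium from an arbitrary solution of the dual problem.

**Corollary 4.4 (Construction from a least favorable prior).** *Let $\hat\Sigma_w\succ0$. Then $v_4$ is attained, and every maximizer $\mathbb Q'=\mathcal N(0,\Sigma_x)\times\mathcal N(0,\Sigma_w)\in\mathbb B_{\mathcal N}$ satisfies*
$$A=\Sigma_xH^\top(H\Sigma_xH^\top+\Sigma_w)^{-1}.$$
*If $v_1=v_4$, then $\psi^\star$ is the only affine estimator that attains $v_1$. It also attains $v_2$, and $(\psi^\star,\mathbb Q')$ is a Nash equilibrium.*

*Proof of Corollary 4.4.* Arrange that $WW^\top\succ0$. Then $\mathbb Q^\star$ attains $v_4$. For any maximizer $\mathbb Q'$, (9) gives
$$\mathcal R(\psi^\star,\mathbb Q')\le v=\inf_{\psi\in\mathcal F}\mathcal R(\psi,\mathbb Q').$$
Thus $\psi^\star$ is the Bayes estimator for $\mathbb Q'$, which gives the formula for $A$. If $v_1=v_4$, then the proof of Theorem 4.1(ii) and part (iv) show that $q(\mu_x,\mu_w)\le0$ for all admissible means. Hence $\mathcal R(\psi^\star,\cdot)\le v$ on $\mathbb G$. This proves optimality and the equilibrium property, and uniqueness follows from (8). ∎

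For nonzero nominal means, undoing the translation turns $\psi^\star$ into $y\mapsto\hat\mu_x+A(y-H\hat\mu_x-\hat\mu_w)$ and centers $\mathbb Q^\star$ at $(\hat\mu_x,\hat\mu_w)$.

## References

[1] R. Bhatia, T. Jain, and Y. Lim, *On the Bures–Wasserstein distance between positive definite matrices*, Expositiones Mathematicae, 37 (2019), pp. 165–191.

[2] S. Burer and R. D. C. Monteiro, *A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization*, Mathematical Programming, 95 (2003), pp. 329–357.

[3] X. Ding, E. Song, D. Niu, Z. Cao, and Q. Shi, *Exactly or approximately Wasserstein distributionally robust estimation according to Wasserstein radii being small or large*, arXiv:2510.01763, (2025).

[4] M. Gelbrich, *On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces*, Mathematische Nachrichten, 147 (1990), pp. 185–203.

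[5] C. R. Givens and R. M. Shortt, *A class of Wasserstein metrics for probability distributions*, Michigan Mathematical Journal, 31 (1984), pp. 231–240.

[6] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, *Low-rank optimization on the cone of positive semidefinite matrices*, SIAM Journal on Optimization, 20 (2010), pp. 2327–2351.

[7] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM Journal on Scientific and Statistical Computing, 4 (1983), pp. 553–572.

[8] V. A. Nguyen, S. Shafieezadeh-Abadeh, D. Kuhn, and P. Mohajerin Esfahani, *Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization*, Mathematics of Operations Research, 48 (2023), pp. 1–37. Statements and numbering refer to arXiv:1911.03539.

[9] S. Nietert and D. Kuhn, *Regret-optimal Wasserstein-robust linear regression*, arXiv:2610.42109, (2026).

[10] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

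[11] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, *Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise*, arXiv:2609.27653, (2026).

[12] A. Schöbi, N. Lanzetti, F. Dörfler, R. D'Andrea, and A. Terpin, *Distributionally robust linear quadratic Gaussian regulator with stationary distributions*, arXiv:2410.22826.

[13] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, *Distributionally robust linear quadratic control*, in Advances in Neural Information Processing Systems 36, 2023, pp. 18613–18632.

[14] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, *Optimality of linear policies in distributionally robust linear quadratic control*, arXiv:2508.11858, (2025).

[15] S. Verdú and H. V. Poor, *On minimax robustness: A general approach and applications*, IEEE Transactions on Information Theory, 30 (1984), pp. 328–340.
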